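# Nested subspace descent over the symmetric positive definite manifold in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace descent method of Darmwal and Rajawat updates the Cholesky factor of a symmetric positive definite (SPD) matrix in $O(n)$ time per coordinate, provided that every trace in the objective contains the variable at most twice. This work asks why the function class stops at two, and shows that the answer depends on the order of the coordinates. In independent random order, an $O(n)$ update for any longer trace would count 4-cliques in $O(n^3\log n)$ time. In a nested random order, exact steps take $O(n^{\omega-2})$ amortized time for traces and log-determinants of arbitrary rational expressions, where $n^\omega$ is the cost of matrix multiplication. The resulting algorithm minimizes geodesically strongly convex objectives of this kind in $O(n^\omega\kappa_1\log(1/\epsilon))$ operations. The condition number $\kappa_1$ measures smoothness only along rank-one directions, and can be $n$ times smaller than the one governing gradient descent.

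## 1. Introduction

The subject of this work is the problem
$$\min_{X\in\mathbb P^n} f(X),\tag{1}$$
where $\mathbb P^n$, $n\ge2$, is the manifold of real SPD matrices with the affine-invariant metric. Darmwal and Rajawat (2023) solve (1) by randomized Riemannian subspace descent (RRSD). A step of its uni-directional version draws one of $n(n+1)/2$ coordinates and multiplies the Cholesky factor of the iterate by a sparse matrix. The step costs $O(n)$ on their class $\mathcal F$, which consists of functions of $\log\det X$ and of traces
$$\operatorname{tr}(C_1X^{e_1}\cdots C_qX^{e_q}),\qquad e_k=\pm1,\quad q\le2 .\tag{2}$$
This leaves out $\operatorname{tr}((CX)^3)$, the term $\log\det(X+C)$ of the Stein divergence, Riccati residuals, and the geometric mean of three or more matrices.

We ask whether the restriction $q\le 2$ is inherent in cheap coordinate steps. To that end, consider the class
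$$\mathcal R=\Big\{f=g(\phi_1,\dots,\phi_m)\ \Big|\ \phi_k(X)=\operatorname{tr}R_k(X)\ \text{ or }\ \phi_k(X)=\log|\det R_k(X)|\Big\}.\tag{3}$$
Each $R_k$ is an expression of bounded length, built from $X$ and constant $n\times n$ matrices by sums, products and inverses. Matrices that are inverted, or whose log-determinant is taken, must be non-singular throughout $\mathbb P^n$. The function $g$ is smooth, and its value and gradient cost $O(m)$ operations.

The answer has three parts.

1. For independently drawn coordinates, passing from $q=2$ to any $q\ge3$ is as hard as counting 4-cliques (Theorem 5).
2. If the coordinates are drawn from recursively nested index sets, exact steps cost $O(mn^{\omega-2})$ amortized on all of $\mathcal R$ (Theorem 4 and Lemma 1).
3. Although nested coordinates are strongly dependent, the resulting Riemannian nested subspace descent (RNSD) algorithm converges linearly. Its rate depends on smoothness only along rank-one directions (Theorem 9).

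Table 1 compares the bounds. There, $\kappa=L/\mu$ is the usual condition number, and its rank-one counterpart satisfies $\kappa/n\le\kappa_1\le\kappa$.

| Algorithm | Objectives | Cost per step | Total cost |
|---|---|---|---|
| Riemannian gradient descent (RGD) | $\mathcal R$ | $\tilde O(n^\omega)$ | $\tilde O(n^\omega\kappa)$ |
| RRSD (Darmwal and Rajawat, 2023) | $\mathcal F$ | $O(n)$ | $O(n^3\kappa)$ |
| Rank-one descent (Darmwal and Rajawat, 2026) | sums of terms $\phi_k$ | $O(n^2\log n)$ | $O(n^3\log n)$ at fixed conditioning |
| RNSD (this work) | $\mathcal R$ | $O(n^{\omega-2})$ amortized | $O(n^\omega\kappa_1)$ |

*Table 1: Strongly convex objectives with $m=O(1)$. The factor $\log(1/\epsilon)$ is omitted.*

### 1.1 Related work

Coordinate descent on general manifolds was formulated by Gutman and Ho-Nguyen (2023). Han, Jawanpuria and Mishra (2024) give cheap coordinate retractions on many matrix manifolds, but charge the gradient oracle separately. Han, Poirion and Takeda (2025) use one level of random index subsets under orthogonality constraints.

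The closest algorithm is the rank-one method of Darmwal and Rajawat (2026), which handles essentially the expressions in (3). It takes $O(n)$ iterations of cost $O(n^2\log n)$, under a spectral gap assumption on the gradient. Both it and RRSD move along low-rank directions, so they too can benefit from a small $\kappa_1$, but their total cost remains cubic. RNSD combines this benefit with the cost of a single gradient per sweep. Bounds of order $\sqrt\kappa$ for accelerated gradient methods (Zhang and Sra, 2018) are incomparable with ours.

Several ingredients come from other areas.

- The branching pattern is that of the minimum cut algorithm of Karger and Stein (1996).
- Recursion over submatrices with deferred Woodbury updates appears in the matching algorithm of Harvey (2009). Demmel et al. (2025) study a recursive Jacobi eigenvalue method.
- Lemma 2 is the standard calculus of linear fractional representations (Zhou, Doyle and Glover, 1996).
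- Li and Sun (2026) analyze randomly permuted Euclidean coordinate descent through proximal gaps restricted to subsets, removing one coordinate at a time. Lemma 6 is a comparison of the same kind, in which a whole row and column are removed on a curved space.
- Clique reductions for dynamic problems appear in Jin and Xu (2022).
- Lemma 12 is an instance of the link between negative curvature and conditioning found by Hamilton and Moitra (2021) and Criscitiello and Boumal (2022).

## 2. Notation and Background

### 2.1 Notation

The lower triangular Cholesky factor of $X$ is $\mathcal L(X)$. For $S\subseteq[n]$, the SPD matrices indexed by $S$ form $\mathbb P^S$. For a matrix $Y$ indexed by $S$, we write $\bar Y$ for its extension by the identity to a larger index set.

We count exact real operations, including scalar square roots, exponentials and logarithms. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inverses, determinants and Cholesky factors then have the same cost (Strassen, 1969; Bunch and Hopcroft, 1974). The classical algorithm gives $\omega=3$. By OpenAI (2026), every $\omega>9/4$ is admissible.

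### 2.2 Background on the SPD manifold

The metric is $\langle\xi,\eta\rangle_X=\operatorname{tr}(X^{-1}\xi X^{-1}\eta)$, with distance $d$. If $X=BB^{\mathsf T}$, the geodesics through $X$ are $t\mapsto Be^{tV}B^{\mathsf T}$ with $V$ symmetric. The velocity has constant norm $\|V\|_F$ and constant rank. We write $H^Rf(X)[\xi,\xi]$ for the second derivative of $f$ along the geodesic with velocity $\xi$.

Let $E_{ij}$, $j\le i$, be the standard orthonormal basis of the symmetric matrices. Following Darmwal and Rajawat (2023), a *step* of length $s$ along coordinate $(i,j)$ replaces $B=\mathcal L(X)$ by $BU_{ij}(s)$, where $U_{ij}(s)=\mathcal L(e^{sE_{ij}})$. For $i>j$, this matrix differs from the identity only in the entries
$$[U]_{jj}=u,\qquad [U]_{ii}=1/u,\qquad [U]_{ij}=\sinh(s/\sqrt2)/u,\qquad u=\sqrt{\cosh(s/\sqrt2)}.\tag{4}$$
For $i=j$, the only modified entry is $e^{s/2}$. The *coordinate derivative* of $f$ is $\beta_{ij}=\frac{d}{ds}f(Be^{sE_{ij}}B^{\mathsf T})\big|_{s=0}$.

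Steps with $i,j\in S$ stay in the *block*
$$\mathcal M_S(X)=\{B\bar YB^{\mathsf T}:Y\in\mathbb P^S\}.$$
This is a totally geodesic isometric copy of $\mathbb P^S$, and $\mathcal M_S(X')=\mathcal M_S(X)$ for each of its points $X'$.

Let $X_0$ be the initial point and let $\Omega=\{X:f(X)\le f(X_0)\}$. The convergence analysis uses two assumptions.

**A1.** The function $f$ is $C^2$ and geodesically convex (g-convex) on $\mathbb P^n$, and $\mu$-strongly g-convex on $\Omega$.

**A2.** For $X\in\Omega$ and every $\xi$ of rank one, $H^Rf(X)[\xi,\xi]\le L_1\|\xi\|_X^2$.

Under A1, the set $\Omega$ is compact and contains a unique minimizer $X^\star$. Put $\kappa_1=L_1/\mu$ and $D_t=f(X_t)-f(X^\star)$.

The square root of the Hessian form is a seminorm. Diagonalizing $B^{-1}\xi B^{-\mathsf T}$ and applying the triangle and Cauchy–Schwarz inequalities gives
$$H^Rf(X)[\xi,\xi]\le \operatorname{rank}(\xi)\,L_1\|\xi\|_X^2,\qquad X\in\Omega.\tag{5}$$
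Hence the best constant $L_1$ and the usual smoothness constant $L$ satisfy $L_1\le L\le nL_1$.

As a proximal term we use
$$\psi_A(X)=\tfrac12\operatorname{tr}(A^{-1}X+AX^{-1})-n=\sum_i(\cosh x_i-1),$$
where $e^{x_i}$ are the eigenvalues of $A^{-1}X$. Its second derivative along $Be^{tV}B^{\mathsf T}$ at $t=0$ is $\frac12\operatorname{tr}((M+M^{-1})V^2)$, with $M=B^{\mathsf T}A^{-1}B$. Writing $d=d(X,A)$, we obtain
$$\tfrac12d^2\le\psi_A(X)\le\cosh d-1,\qquad \|\xi\|_X^2\le H^R\psi_A(X)[\xi,\xi]\le\cosh(d)\,\|\xi\|_X^2.\tag{6}$$

The gap between $\kappa_1$ and $\kappa$ occurs already in $\mathcal F$. For $f=\psi_I+\frac12(\log\det X)^2$ and $D_0\le1$, every $\cosh x_i$ is at most $2$ on $\Omega$. Thus $\mu=1$ and $L_1\le3$, whereas $L\ge n+1$.

## 3. The Riemannian Nested Subspace Descent Algorithm

The algorithm has a parameter $\theta\in(0,1/5]$. Set
$$\tau=\frac{15L_1}{\theta},\qquad \delta=\frac{\theta}{20},\qquad \rho=2^{-1/(2+2\theta)}\in\Big(\frac1{\sqrt2},\frac34\Big).\tag{7}$$

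> **One sweep of RNSD.** Set $A=X_t$, $B=\mathcal L(A)$ and $h=f+\tau\psi_A$. Run Descend$([n])$ and return $X_{t+1}=BB^{\mathsf T}$.
>
> **Descend$(S)$ for $|S|\ge6$.** Do the following twice: draw a fresh uniform subset $S'\subset S$ of size $2+\lceil\rho(|S|-2)\rceil$, and run Descend$(S')$.
>
> **Descend$(S)$ for $|S|\le5$.**
> 1. Draw a uniform coordinate $(i,j)$ with $i,j\in S$. Let $\beta$ be the coordinate derivative of $h$ at the current point.
> 2. Set $s=-\operatorname{sign}(\beta)\min\{|\beta|/(2\tau),\delta\}$ and $B\leftarrow BU_{ij}(s)$.
> 3. If $\psi_A(BB^{\mathsf T})>\delta^2/2$, *halt* the whole sweep.

Every step is thus a uni-directional step of the form (4), and uses the exact derivative at the latest iterate.

**Lemma 1.** *The recursion tree has $\Theta(n^{2+2\theta})$ leaves. If $\theta\le(\omega-2)/4$, its index sets satisfy $\sum_v|S_v|^\omega=O(n^\omega)$, uniformly in $\theta$.*

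*Proof.* Let $b_k$ be the size at depth $k$. Since $\rho<3/4$, the sizes decrease strictly, and
$$\rho^k(n-2)\le b_k-2\le\rho^k(n-2)+4 .$$
Once $\rho^kn\le1$ we have $b_k\le6$, and at most one further level follows. The depth is therefore $(2+2\theta)\log_2n+O(1)$, and $b_k=O(\rho^kn)$ throughout. Hence the sum is $O(n^\omega\sum_k(2\rho^\omega)^k)$, where $2\rho^\omega\le2^{-(\omega-2)/(\omega+2)}<1$. ∎

## 4. Subspace Descent for $\mathcal R$

This section concerns the cost of the steps and does not use convexity. We show that the restriction of $\phi_k$ to a block of size $b$ is described exactly by $O(b^2)$ numbers, however large $n$ is.

### 4.1 Intermediate variables

For $Y\in\mathbb P^S$ and a square matrix $K$ of size $r|S|$, put
$$\Delta(Y)=I_r\otimes(Y-I),\qquad T_K(Y)=\Delta(Y)\,(I+K\Delta(Y))^{-1}.$$
A *model* of order $r$ on $S$ is a tuple $(c,a,J,K)$ such that $I+K\Delta(Y)$ is non-singular for all $Y\in\mathbb P^S$. It represents the function
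$$\phi(Y)=c+a\log|\det(I+K\Delta(Y))|+\operatorname{tr}(J\,T_K(Y)).\tag{8}$$
At $Y=I$, its value is $c$ and its derivative along $E$ is $\operatorname{tr}\big((aK+J)(I_r\otimes E)\big)$.

**Lemma 2.** *For each $\phi_k$ in (3) and each invertible $B$, the function $Y\mapsto\phi_k(BYB^{\mathsf T})$ is a sum of at most two models of order $O(1)$. They can be computed in $O(n^\omega)$ operations.*

*Proof.* By induction on the expression, we write $R(BYB^{\mathsf T})=C+P\,T_K(Y)\,Q$, with $I+K\Delta$ always non-singular. A constant has $r=0$. The variable has $(C,P,Q,K)=(BB^{\mathsf T},B,B^{\mathsf T},0)$. For a sum, add the constants, concatenate the outer factors and take $K=K_1\oplus K_2$. For a product, take
$$C=C_1C_2,\quad P=\begin{bmatrix}P_1&C_1P_2\end{bmatrix},\quad Q=\begin{bmatrix}Q_1C_2\\Q_2\end{bmatrix},\quad K=\begin{bmatrix}K_1&-Q_1P_2\\0&K_2\end{bmatrix}.$$
Here $T_K$ is block upper triangular, with off-diagonal block $T_{K_1}Q_1P_2T_{K_2}$, which gives the required product.

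If $R$ is non-singular on $\mathbb P^n$, put $K^\times=K+QC^{-1}P$. The determinant lemma and the Woodbury identity give
$$\det R=\det C\,\frac{\det(I+K^\times\Delta)}{\det(I+K\Delta)},\qquad R^{-1}=C^{-1}-C^{-1}P\,T_{K^\times}\,QC^{-1}.$$
In particular $I+K^\times\Delta$ is non-singular, and the induction is complete. The first identity expresses $\log|\det R|$ by two models. The trace is the model $(\operatorname{tr}C,0,QP,K)$. ∎

**Lemma 3.** *Let $\phi$ be a model of order $r$ on $S$.*

*(a) For $S'\subset S$, the function $Y\mapsto\phi(\bar Y)$ is the model on $S'$ obtained by taking the principal submatrices of $J$ and $K$ indexed by $[r]\times S'$.*

*(b) For invertible $W$, the function $Y\mapsto\phi(WYW^{\mathsf T})$ is a model of order $r$, computable in $O((r|S|)^\omega)$ operations.*

*Proof.* (a) Let $\iota$ be the coordinate inclusion and $K'=\iota^{\mathsf T}K\iota$. Then $\Delta(\bar Y)=\iota\Delta(Y)\iota^{\mathsf T}$. Consequently $\det(I+K\Delta(\bar Y))=\det(I+K'\Delta(Y))$ and $T_K(\bar Y)=\iota T_{K'}(Y)\iota^{\mathsf T}$.

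(b) Put $\hat W=I_r\otimes W$, $\Delta_0=\Delta(WW^{\mathsf T})$, $M=I+K\Delta_0$ and $\tilde M=I+\Delta_0K$. The last two matrices have the same non-zero determinant. Define
$$K'=\hat W^{\mathsf T}M^{-1}K\hat W,\qquad J'=\hat W^{\mathsf T}M^{-1}J\tilde M^{-1}\hat W .$$
With $\Delta_1=\Delta(WYW^{\mathsf T})=\Delta_0+\hat W\Delta(Y)\hat W^{\mathsf T}$, we have
$$I+K\Delta_1=M\hat W^{-\mathsf T}\big(I+K'\Delta(Y)\big)\hat W^{\mathsf T},$$
and hence
$$T_K(WYW^{\mathsf T})-T_K(WW^{\mathsf T})=\tilde M^{-1}(\Delta_1-\Delta_0)(I+K\Delta_1)^{-1}=\tilde M^{-1}\hat W\,T_{K'}(Y)\,\hat W^{\mathsf T}M^{-1}.$$
The new model is therefore $(\phi(WW^{\mathsf T}),a,J',K')$. ∎

### 4.2 Nested order

**Theorem 4.** *Consider an ordered tree of bounded degree whose nodes carry nested sets $S_v$, with $[n]$ at the root and sets of bounded size at the leaves. Suppose one step is taken at each leaf, along a coordinate inside its set. For $f\in\mathcal R$, all the steps can be carried out in $O(m\sum_v|S_v|^\omega)$ operations. At each leaf, the exact value and coordinate derivative of $f$ at the current iterate are available before the step length is chosen.*

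*Proof.* We maintain the following invariant. If the current factor is $B$ on entering node $v$, the node receives models of the functions $Y\mapsto\phi_k(B\bar YB^{\mathsf T})$ on $S_v$. It returns a lower triangular $W$, indexed by $S_v$, such that the factor on leaving is $B\bar W$. The factor itself is formed only at the root.

Lemma 2 supplies the models at the root. A leaf reads the values and derivatives from (8), applies the chain rule to $g$, and returns $U_{ij}(s)$. This costs $O(m)$.

An internal node starts with $W=I$. For each child, it restricts its models by Lemma 3(a) and receives a matrix $W'$. It then updates its models by Lemma 3(b) with $\bar W'$, and sets $W\leftarrow W\bar W'$. This preserves the invariant and costs $O(m|S_v|^\omega)$ outside the recursive calls. If the sweep halts, each open node returns the product accumulated so far. ∎

If $f\in\mathcal R$, then $h\in\mathcal R$. By Lemma 1, a sweep of RNSD with $\theta\le(\omega-2)/4$ costs $O(mn^\omega)$, which is $O(mn^{\omega-2})$ per scheduled step. The memory requirement is $O(mn^2)$.

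No implementation can visit all coordinates faster than matrices can be multiplied. Indeed, with zero step lengths at $X=I$, the coordinate derivatives of $\operatorname{tr}(XC_1XC_2)$ reveal $C_1C_2+C_2C_1$. For suitable symmetric $C_1$ and $C_2$, one block of this matrix is an arbitrary product of two matrices of size $\lfloor n/3\rfloor$.

### 4.3 Independent order

Like Theorem 4, the $O(n)$ implementation of RRSD on $\mathcal F$ works for arbitrary step lengths. We now examine the same task one degree beyond $\mathcal F$.

**Theorem 5.** *Fix $q\ge3$ and signs $e_1,\dots,e_q$. Let $w(X)=\operatorname{tr}(C_1X^{e_1}\cdots C_qX^{e_q})$ and $f(X)=w(X)\log\det X$. Suppose an algorithm is given arbitrary $C_k$, the point $X_0=I$, a list of $T$ independent uniform coordinates, and $T$ step lengths. Suppose it reports the coordinate derivative of $f$ at each step in total time $P(n)+Tc(n)$, where $c(n)\geq1$. Then the 4-cliques of an $N$-vertex graph can be counted in expected time $O(P(n)+c(n)\,n^2\log n)$, where $n=(q+1)N$.*

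*Proof.* Split $[n]$ into $q+1$ intervals of length $N$. First come the intervals $V_k$ with $e_k=1$, then a spare interval, and then the intervals $V_k$ with $e_k=-1$. Let $G$ be the adjacency matrix. Let $C_k$ vanish outside the block $V_{k-1}\times V_k$, where $V_0=V_q$. On that block, let it equal $G$ for $k\le3$ and $I$ otherwise. Writing $Z_k$ for the $V_k\times V_k$ block of $X^{e_k}$, we get
$$w(X)=\operatorname{tr}(GZ_1GZ_2GZ_3Z_4\cdots Z_q).$$

We use non-zero lengths only on coordinates that pair an index of $V_1\cup V_2\cup V_3$ with a spare index. Let $B_+$ and $B_-$ be the diagonal blocks of $B$ before and after the spare interval. Diagonal blocks of triangular matrices multiply, so by (4) both remain diagonal.

The leading block of $X$ is $B_+B_+^{\mathsf T}$, and the trailing block of $X^{-1}$ is $B_-^{-\mathsf T}B_-^{-1}$. Thus, for either sign, such a step multiplies one diagonal entry of one $Z_k$ by $\cosh(s/\sqrt2)$ and changes no other entry. Moreover, $w$ is constant along a spare diagonal coordinate, while $\log\det X$ has derivative one. The derivative of $f$ along that coordinate is therefore $w(X)$.

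In one *phase*, we raise $Z_1=Z_2=Z_3$ to a prescribed larger matrix $\operatorname{diag}(x)$, and then wait for a spare diagonal coordinate. This reveals the cubic form
$$\Phi(x)=\operatorname{tr}\big((G\operatorname{diag}x)^3\big).$$
Each of the at most $3N+1$ required events has probability $\Theta(1/n)$ per step. By the coupon collector bound, a phase takes $O(n\log n)$ steps in expectation. The step lengths do not depend on the reported values, so the whole list can be prepared in advance.

Start from the all-ones vector. For each vertex in turn, with neighbourhood indicator $y$, move from the current $x$ to $x+y$, $x+2y$ and $x+3y$. Then
$$\Phi(x+3y)-3\Phi(x+2y)+3\Phi(x+y)-\Phi(x)=6\Phi(y),$$
which is $36$ times the number of triangles in the neighbourhood. The sum over all vertices is $144$ times the number of 4-cliques, and $3N+1$ phases suffice. ∎

An $O(n)$ step with $O(n^3)$ initialization would thus count 4-cliques in $O(N^3\log N)$ time. We know of no such algorithm. The standard one costs a product of an $N\times N$ matrix with an $N\times N^2$ matrix (Eisenbrand and Grandoni, 2004). Matching the cost of the nested order would count 4-cliques in $O(N^\omega\log N)$ time, essentially as fast as triangles. Theorem 5 is a reduction rather than an unconditional lower bound, and it does not cover implementations tied to one step-size rule.

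## 5. Convergence analysis

Throughout this section, A1 and A2 hold, and $f$ need not belong to $\mathcal R$. Fix a sweep starting at $A\in\Omega$. By (6), the function $h=f+\tau\psi_A$ is $\tau$-strongly g-convex. Define
$$\Gamma=\tfrac12\tau\delta^2,\qquad \Lambda=(1+\theta/4)\tau,\qquad \gamma_u(X,S)=u(X)-\min_{\mathcal M_S(X)}u .$$
We call $\gamma_u(X,S)$ the *gap* of $u$ on the block. From (7),
$$3L_1+\tau\cosh3\delta\le\Lambda,\qquad \Lambda(1+2\delta)^2\le(1+\theta/2)\tau.\tag{9}$$

Call $X$ *admissible* if $h(X)\le h(A)$ and $\psi_A(X)\le\delta^2/2$. In that case $d(X,A)\le\delta$, and every $Y$ with $h(Y)\le h(X)$ lies in $\Omega$.

We will show that a random child block keeps slightly more than half of the gap of its parent. Two children then suffice to prevent the progress from decaying with the depth.

### 5.1 The gap of a random block

**Lemma 6.** *Let $u$ be $C^2$ and $\tau$-strongly g-convex, with $\gamma_u(X,S)\le\Gamma$ and $|S|=b\ge3$. Suppose that $H^Ru(Y)[\xi,\xi]\le\Lambda\|\xi\|_Y^2$ whenever $\operatorname{rank}\xi\le3$, $u(Y)\le u(X)$ and $d(X,Y)\le2\delta$. Then, for a uniform $i\in S$,*
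$$\mathbb E\,\gamma_u(X,S\setminus\{i\})\ge\Big(1-\frac{2+\theta}{b}\Big)\gamma_u(X,S).$$

*Proof.* Identify $\mathcal M_S(X)$ with $\mathbb P^S$, so that $X=I$. Let $Y=I+Z$ minimize $u$ on the block, and put $\gamma=\gamma_u(X,S)$ and $r=d(I,Y)$. Strong convexity gives $\tau r^2/2\le\gamma$, so $r\le\delta$. It also places every point of the block with $u\le u(I)$ within $\delta$ of $Y$, and hence within $2\delta$ of $I$. The eigenvalues of $Y$ give $\|Z\|_F\le e^r-1$.

Draw a second index $j\in S\setminus\{i\}$ uniformly. Let $\Pi Z$ keep row $i$, column $i$ and the entry $(j,j)$ of $Z$, and vanish elsewhere. Because of the extra entry, every entry of $Z$, diagonal or not, is kept with probability exactly $2/b$. Thus
$$\operatorname{rank}\Pi Z\le3,\qquad \mathbb E\|\Pi Z\|_F^2=\tfrac2b\|Z\|_F^2 .$$

Put $Y'=Y-\Pi Z$. The straight segment from $Y$ to $Y'$ stays within Frobenius distance $\|Z\|_F$ of $I$, so its eigenvalues are at least $2-e^r>0$. Hence $Y'\in\mathcal M_{S\setminus\{i\}}(X)$, and the length of the segment gives $d(Y,Y')\le\|\Pi Z\|_F/(2-e^r)$. Since $r\le\delta\le0.01$,
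$$\mathbb E\,d(Y,Y')^2\le\frac2b\Big(\frac{e^r-1}{2-e^r}\Big)^2\le\frac2b(1+2\delta)^2r^2 .\tag{10}$$

The velocity of the geodesic from $Y$ to $Y'$ has the rank of $\log(I-Y^{-1/2}(\Pi Z)Y^{-1/2})$, which is at most three. The derivative of $u$ along it vanishes at $Y$. Lemma 11, with level $u(I)$, gives
$$\min\{u(Y'),u(I)\}\le u(Y)+\tfrac\Lambda2d(Y,Y')^2 .$$
Both $Y'$ and $I$ belong to the smaller block, so its gap is at least $\gamma-\frac\Lambda2d(Y,Y')^2$. By (9) and (10), the expected loss is at most
$$\frac{2+\theta}{b}\cdot\frac{\tau r^2}{2}\le\frac{2+\theta}b\,\gamma.\qquad∎$$

Lemma 6 requires a small gap. The next lemma removes this requirement by truncation.

**Lemma 7.** *Let $X$ be admissible, let $|S|\ge6$, and draw $S'$ as in Descend. If $0\le z\le\min\{\gamma_h(X,S),\Gamma\}$, then*
$$\mathbb E\min\{\gamma_h(X,S'),z\}\ge pz,\qquad p=\tfrac12(1+\theta/4).$$

*Proof.* Assume $z>0$. For $\lambda\in[0,1]$, let $u_\lambda=\lambda h+(1-\lambda)\tau\psi_X$. This function is $\tau$-strongly g-convex, and
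$$u_\lambda(X)-u_\lambda(Y)=\lambda\big(h(X)-h(Y)\big)-(1-\lambda)\tau\psi_X(Y).\tag{11}$$
Its gap on $S$ is the maximum of (11) over the compact set $\{Y\in\mathcal M_S(X):h(Y)\le h(X)\}$. The gap therefore varies continuously from $0$ to $\gamma_h(X,S)$. Choose $\lambda>0$ for which it equals $z$, and write $u=u_\lambda$. By (11) and the inclusion of blocks,
$$\gamma_u(X,S')\le\min\{\gamma_h(X,S'),z\}\qquad\text{for all }S'\subseteq S.\tag{12}$$

Suppose $u(Y)\le u(X)$ and $d(X,Y)\le2\delta$. Then $h(Y)\le h(X)$ by (11), so $Y\in\Omega$, and also $d(Y,A)\le3\delta$. By (5), (6) and (9), the Hessian hypothesis of Lemma 6 holds for $u$.

Generate $S'$, of size $b'$, by deleting uniform indices from $S$ one at a time. By (12), Lemma 6 applies at every deletion. Put $a=2+\theta\le3$. Bernoulli's inequality gives, for $k>3$,
$$\Big(\frac{k-3}{k-2}\Big)^a\le\frac{k-3}{k-3+a}\le1-\frac ak.$$
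With $b=|S|$, it follows that
$$\frac{\mathbb E\,\gamma_u(X,S')}{z}\ge\prod_{k=b'+1}^{b}\Big(1-\frac ak\Big)\ge\Big(\frac{b'-2}{b-2}\Big)^{a}\ge\rho^{2+\theta}=\tfrac12\,2^{\theta/(2+2\theta)}\ge p .$$
Together with (12), this proves the claim. ∎

### 5.2 Progress of the recursion

Define the *progress* $\pi$ of a call to Descend to be $+\infty$ if the call halts the sweep. Otherwise, it is the decrease of $h$ during the call.

**Lemma 8.** *No step of the sweep increases $h$. If Descend$(S)$ starts at an admissible $X$ and $0\le z\le\min\{\gamma_h(X,S),\Gamma\}$, then*
$$\mathbb E\min\{\pi,z\}\ge c_0z,\qquad c_0=\theta/6 .$$

*Proof.* A step from an admissible point stays within $2\delta$ of $A$, and its velocity has rank at most two. While $h$ does not exceed its starting value, its second derivative at unit speed is at most $\Lambda\le2\tau$. Lemma 11 shows that the step decreases $h$ by at least
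$$|\beta s|-\tau s^2\ge\tau s^2=\min\{\beta^2/(4\tau),\,2\Gamma\}.\tag{13}$$
Hence the iterates remain admissible until the sweep halts.

We prove the second claim by induction on $|S|$. At a leaf there are at most $15$ coordinates, and they form an orthonormal basis of the tangent space of the block. Strong convexity gives $\sum\beta_{ij}^2\ge2\tau\gamma_h(X,S)\ge2\tau z$. By (13),
$$\mathbb E\min\{\pi,z\}\ge\frac1{15}\sum_{i,j}\min\Big\{\frac{\beta_{ij}^2}{4\tau},z\Big\}\ge\frac z{30}\ge c_0z .$$

At an internal node, let $\pi_1$ and $\pi_2$ be the progress of the two children. Given the first subset $S'$, apply the induction hypothesis with $z'=\min\{\gamma_h(X,S'),z\}$. Lemma 7 gives
$$\mathbb E\min\{\pi_1,z\}\ge c_0\,\mathbb Ez'\ge c_0pz.$$
The remainder $z_1=(z-\pi_1)_+$ thus satisfies $\mathbb Ez_1\le(1-c_0p)z$.

If $z_1>0$, the sweep has not halted, and the new point $X'$ is admissible. It lies in the same block as $X$, so
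$$\gamma_h(X',S)=\gamma_h(X,S)-\pi_1\ge z_1 .$$
The second child uses fresh randomness. Conditionally on the first, the same argument therefore applies to $X'$ and $z_1$. If $z_1=0$, the target $z$ has already been reached. In total,
$$\mathbb E(z-\pi)_+\le(1-c_0p)^2z\le\big(1-c_0-c_0\theta/4+c_0^2\big)z\le(1-c_0)z.\qquad∎$$

### 5.3 Iteration and total complexity

**Theorem 9.** *Under A1 and A2, the sweeps of RNSD never increase $f$, and*
$$\mathbb E\,D_t\le\Big(1-\frac{\theta^2}{5400\,\kappa_1}\Big)^tD_0 .$$

*Proof.* Condition on $A=X_t$. We have
$$f(A)-f(X_{t+1})=h(A)-h(X_{t+1})+\tau\psi_A(X_{t+1}).$$
This is at least $\Gamma$ if the sweep halts, and at least $\pi\geq0$ otherwise. In particular, $X_{t+1}\in\Omega$. Lemma 8 at the root gives
$$D_t-\mathbb E[D_{t+1}\mid X_t]\ge\frac\theta6\min\{\gamma_h(A,[n]),\Gamma\}.\tag{14}$$

Lemma 12 states that $\mu D_t\le\mu D_0\le16L_1^2$. Hence
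$$\Gamma=\frac{225L_1^2}{800\,\tau}\ge\frac{\mu D_t}{60\,\tau}.$$

To bound the gap, let $Y$ lie at fraction $\lambda=\mu/(4\tau)\le1$ of the geodesic from $A$ to $X^\star$. Since $d(A,X^\star)^2\le2D_t/\mu$, we have $d(A,Y)^2\le\mu D_t/(8\tau^2)\le1$. Then $\psi_A(Y)\le d(A,Y)^2$ by (6), and convexity of $f$ gives
$$\gamma_h(A,[n])\ge\lambda D_t-\tau d(A,Y)^2\ge\frac{\mu D_t}{8\tau}.$$

The right side of (14) is therefore at least $\theta\mu D_t/(360\tau)=\theta^2D_t/(5400\kappa_1)$. Taking expectations and iterating completes the proof. ∎

**Corollary 10.** *Let $f\in\mathcal R$ satisfy A1 and A2, let $\epsilon\le D_0/2$, and put $\theta_0=\min\{1/5,(\omega-2)/4\}$. With $\theta=\theta_0$, RNSD reaches $\mathbb ED_t\le\epsilon$ in*
$$O\big(mn^\omega\kappa_1\log(D_0/\epsilon)\big)$$
*operations. With $\theta=\min\{\theta_0,1/\log n\}$, it schedules $O(n^2\kappa_1\log^2n\,\log(D_0/\epsilon))$ steps, at an amortized cost of $O(mn^{\omega-2})$ each.*

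*Proof.* Theorem 9 requires $O(\theta^{-2}\kappa_1\log(D_0/\epsilon))$ sweeps. By Lemma 1 and Theorem 4, each schedules $\Theta(n^{2+2\theta})$ steps and costs $O(mn^\omega)$. ∎

With classical multiplication, the second choice recovers the $O(n)$ step of RRSD, in amortized form, on all of $\mathcal R$. With any subcubic multiplication algorithm, the total cost improves polynomially on the earlier subspace bounds, even on $\mathcal F$.

## 6. Conclusion and future work

The degree restriction in low-complexity subspace descent is tied to independent sampling. In that order, removing it would speed up 4-clique counting. In nested order it disappears, and a sweep that costs as much as one gradient contracts the error at a rate set by rank-one smoothness. Appendix B applies the method to the geometric mean of any number of matrices.

The guarantees are amortized, since nodes near the root perform dense operations. They assume exact arithmetic, their constants have not been optimized, and no experiments are reported. It remains to study the numerical stability of Lemma 3(b), and to determine whether $\kappa_1$ can be replaced by $\sqrt{\kappa_1}$.

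## Appendix A. Auxiliary lemmas

**Lemma 11.** *Let $v:[0,1]\to\mathbb R$ be convex and $C^2$, and let $\ell\ge v(0)$. Suppose $v''(t)\le M$ whenever $v(t)\le\ell$. Then $\min\{v(1),\ell\}\le v(0)+v'(0)+M/2$.*

*Proof.* The set $\{v\le\ell\}$ is an interval $[0,t_0]$. On it, $v$ is bounded by the convex quadratic $Q(t)=v(0)+v'(0)t+Mt^2/2$. If $t_0=1$, we are done. If $0<t_0<1$, then $Q(t_0)\ge\ell\ge Q(0)$, so $Q(1)\ge\ell$. If $t_0=0$, then $v(0)=\ell$ and $v'(0)\ge0$, so again $Q(1)\ge\ell$. ∎

**Lemma 12.** *Under A1 and A2, $\mu D_0\le16L_1^2$.*

*Proof.* Assume $D_0>0$. The matrices of $\mathcal M_{\{1,2\}}(X^\star)$ with the same determinant as $X^\star$ form a totally geodesic surface $\mathcal H$. It is isometric to the upper half-plane with metric $2(dx^2+dy^2)/y^2$. Let $U=\Omega\cap\mathcal H$, and take gradients and Laplacians within $\mathcal H$.

Strong convexity gives $\|\nabla f\|\ge\sqrt{2\mu D_0}$ on $\partial U$. Thus $\partial U$ is a regular level curve, with outward normal along $\nabla f$. Tangent vectors of $\mathcal H$ have rank at most two, so by (5) the Laplacian of $f$ is at most $4L_1$ on $U$. The divergence theorem gives
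$$\sqrt{2\mu D_0}\;\operatorname{length}(\partial U)\le4L_1\operatorname{area}(U).$$

The function $-\sqrt2\log y$ has unit gradient and Laplacian $1/\sqrt2$. The same theorem therefore gives $\operatorname{area}(U)\le\sqrt2\operatorname{length}(\partial U)$. Combining the two inequalities proves the claim. ∎

## Appendix B. Matrix geometric mean of $N$ SPD matrices

The geometric mean of $W_1,\dots,W_N$ minimizes $F(X)=\frac1{2N}\sum_kd(X,W_k)^2$. Darmwal and Rajawat (2023) cover $N=2$. For general $N$, we approximate $F$ by a member of $\mathcal R$ with nearly the same Hessian. The purpose is to obtain cheap coordinate steps, and no gain over RGD is claimed for this objective.

**Proposition 13.** *Suppose $d(W_1,W_k)\le R$ for all $k$, where $R\ge1$. Let $0<\epsilon\le1/2$ and $\ell=\log(2R/\epsilon)$. There is an $f\in\mathcal R$ with $m=O(N(R+\ell)\ell)$ for which $O(R\ell)$ sweeps of RNSD, started at $W_1$ with $\theta=\theta_0$, give $\mathbb EF(X_t)\le\min F+\epsilon$.*

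*Proof.* Let $\sigma(x)=1/(1+e^{-x})$ and $\eta=\epsilon/(32R^2)$. For $0<\nu\le1$ and an integer $J$, define
$$\varphi(x)=\nu\sum_{|j|\le J}\Big[\log\frac{e^x+e^{j\nu}}{1+e^{j\nu}}-\frac x2\Big].$$
This function is even and convex, with $\varphi(0)=0$ and $\varphi''(x)=\nu\sum_{|j|\le J}\sigma'(x-j\nu)$.

The Fourier transform of $\sigma'$ is $\pi\zeta/\sinh\pi\zeta$. By Poisson summation, the corresponding sum over all integers $j$ equals $1+O(e^{-\pi^2/\nu})$. Since $\sigma'(x)\le e^{-|x|}$, truncation changes it by at most $2e^{4R-J\nu}$ for $|x|\le4R$. We can therefore choose $J=O((R+\ell)\ell)$ so that $|\varphi''-1|\le\eta$ on $[-4R,4R]$. Set
$$f(X)=\frac1N\sum_k\sum_i\varphi\big(\log\lambda_i(W_k^{-1}X)\big).$$
Up to a constant, $f$ is a linear combination of $\log\det X$ and the terms $\log\det(X+e^{j\nu}W_k)$. Hence $f\in\mathcal R$ with the stated $m$.

To compute the Hessian of the $k$-th summand, write $X=CC^{\mathsf T}$ and $W_k=C\operatorname{diag}(e^{-x_i})C^{\mathsf T}$. Along $Ce^{sV}C^{\mathsf T}$, the function $\log\det X$ is linear. With $p_i=\sigma(x_i-t)$, the second derivative of $\log\det(X+e^tW_k)$ is
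$$\sum_{i,l}p_i(1-p_l)V_{il}^2=\sum_{i,l}\frac{p_i-p_l}{2}\coth\Big(\frac{x_i-x_l}2\Big)V_{il}^2,$$
where coincident values are understood as limits. Summing over $t=j\nu$ with weight $\nu$ gives
$$\sum_{i,l}\frac{\varphi'(x_i)-\varphi'(x_l)}{x_i-x_l}\cdot\frac{x_i-x_l}{2}\coth\Big(\frac{x_i-x_l}{2}\Big)V_{il}^2 .$$
So $f$ is g-convex everywhere. On the ball $\mathcal B$ of radius $3R$ about $W_1$, we have $|x_i|\le4R$. Since $1\le y\coth y\le1+|y|$, the Hessian of $f$ lies between $1-\eta$ and $(1+\eta)(1+4R)$ there. Also $|f-F|\le\eta F\le\epsilon/4$ on $\mathcal B$.

Finally, $F\ge2R^2$ on $\partial\mathcal B$, while $F(W_1)\le R^2/2$. By convexity, both $\Omega$ and the minimizer of $F$ lie in $\mathcal B$. Thus $\kappa_1=O(R)$ and $D_0\le R^2$, and Theorem 9 with accuracy $\epsilon/2$ completes the proof. ∎

## References

- J. Bunch and J. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.*, 1974.
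- C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
- Y. Darmwal and K. Rajawat. Low-complexity subspace-descent over symmetric positive definite manifold. arXiv:2305.02041, 2023.
- Y. Darmwal and K. Rajawat. Rank-one Riemannian subspace descent for nonlinear matrix equations. arXiv:2601.14933, 2026.
- J. Demmel, H. Luo, R. Schneider and Y. Wang. Minimizing the arithmetic and communication complexity of Jacobi's method for eigenvalues and singular values. Preprint, 2025.
- F. Eisenbrand and F. Grandoni. On the complexity of fixed parameter clique and dominating set. *Theoret. Comput. Sci.*, 2004.
- D. Gutman and N. Ho-Nguyen. Coordinate descent without coordinates: tangent subspace descent on Riemannian manifolds. *Math. Oper. Res.*, 2023.
- L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
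- A. Han, P. Jawanpuria and B. Mishra. Riemannian coordinate descent algorithms on matrix manifolds. *ICML*, 2024.
- A. Han, P.-L. Poirion and A. Takeda. Efficient optimization with orthogonality constraint: a randomized Riemannian submanifold method. *ICML*, 2025.
- N. Harvey. Algebraic algorithms for matching and matroid problems. *SIAM J. Comput.*, 2009.
- C. Jin and Y. Xu. Tight dynamic problem lower bounds from generalized BMM and OMv. *STOC*, 2022.
- D. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM*, 1996.
- X. Li and R. Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
- V. Strassen. Gaussian elimination is not optimal. *Numer. Math.*, 1969.
- H. Zhang and S. Sra. An estimate sequence for geodesically convex optimization. *COLT*, 2018.
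- K. Zhou, J. Doyle and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
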